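# How much of a scree plot determines the rest? Bulk eigenvalue matching without a working model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulk eigenvalue matching analysis (BEMA) fits a two-parameter curve to the middle of a scree plot and extends it to obtain a threshold for spiked eigenvalues. We ask whether the parametric model is needed, and how short the fitted part can be. Suppose that $p\asymp n$, that the residual sample spectrum has no gap, and that only $k$ consecutive bulk eigenvalues are used. We show that the residual population spectrum can be estimated consistently, without a parametric model, if and only if $k=n^{1-o(1)}$. In this range, the minimax error for the spectral edge is $\exp\{-\Theta(\log n/\log(en/k))\}$. A model-free version of BEMA attains this order and consistently estimates the number of spikes. We also study spectra with a gap. In the standard spiked model with $\kappa p$ spikes, any piece of the limiting noise cluster determines the whole population spectrum, spikes included, when $\kappa\le 1/2$. The constant $1/2$ is sharp.

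## 1 Introduction

A common way to count the strong components of high-dimensional data is to compare the top sample eigenvalues with the edge of the noise spectrum. We observe independent mean-zero vectors $X_1,\dots,X_n\in\mathbb R^p$ with covariance matrix
$$\Sigma=\sum_{j=1}^K\mu_j\xi_j\xi_j^\top+D,\tag{1}$$
where $\mu_j>0$, the $\xi_j$ are orthonormal, and $D$ is the residual covariance matrix. Write $\tilde p=n\wedge p$, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_{\tilde p}$ be the leading eigenvalues of $S=n^{-1}\sum_iX_iX_i^\top$. Throughout, $\gamma_n=p/n\to\gamma\in(0,\infty)\setminus\{1\}$. The edge depends on the unknown spectrum of $D$, and there are three main approaches to locating it.

The first works near the edge. Onatski (2010) and Donoho, Gavish and Romanov (2023) extrapolate from eigenvalues just below a known bound on $K$. Ding, Hu and Xie (2026) build confidence intervals for the edge by a multiplier bootstrap.

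The second estimates the population spectrum or its functionals (El Karoui, 2008; Ledoit and Wolf, 2015; Kong and Valiant, 2017). Deitmar (2025) obtains the rate $n^{-1+\epsilon}$ for suitable analytic functionals. These methods are nonparametric, but they use all the eigenvalues or the full data matrix.

The third uses only the middle of the scree plot, which spikes barely move. Gavish and Donoho (2014) use the median eigenvalue when $D=\sigma^2I$. The BEMA method of Ke, Ma and Lin (2023) assumes that the diagonal of $D$ is drawn from a gamma distribution, fits its two parameters to the middle eigenvalues, and extends the fitted curve to the edge. Here the parametric model appears to be what makes extrapolation possible.

We ask what the middle of a scree plot determines when no model is imposed. To our knowledge, this has not been studied. Let $\mathcal I$ be a *window* of $k$ consecutive indices in $[\alpha\tilde p,(1-\alpha)\tilde p]$, where $\alpha\in(0,1/2)$ is fixed, and put
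$$L_n=\frac{\log n}{\log(en/k)}.$$
We obtain three results.

* If the spectrum has no gap and $L_n\to\infty$, the window recovers the spectrum of $D$ and locates the edge to within $e^{-cL_n}$. This gives a consistent estimator of $K$.
* No function of the window locates the edge to within $e^{-CL_n}$, even for Gaussian data with $D$ close to $I$. Thus $n/(\log n)^{100}$ consecutive eigenvalues suffice, while $n^{0.999}$ do not.
* Across a gap, identification can fail. In the standard spiked model it holds as long as the spikes are not the majority.

Section 2 describes the method, Section 3 states the theory, and Section 4 discusses its limits. Proofs are in the Appendix.

## 2 BEMA without a working model

### 2.1 The scree curve

Let $H\ne\delta_0$ be a compactly supported distribution on $[0,\infty)$, and define
$$\psi_H(w)=w+\gamma w\int\frac{t\,dH(t)}{w-t},\qquad \Phi_H(w)=\gamma\int\frac{t^2\,dH(t)}{|w-t|^2}.$$
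For $z\in\mathbb C^+$, the equation $\psi_H(w)=z$ has a unique solution $w_H(z)\in\mathbb C^+$. The function $m_H=-1/w_H$ is the Stieltjes transform of a probability measure $F_H$, the limiting spectral distribution of the $n\times n$ Gram matrix. On $(0,\infty)$ it has a density $f_H$. The mass of $f_H$ is at most $\gamma\wedge1$, with equality if $H(\{0\})=0$. Put
$$N_H(x)=\int_x^\infty f_H,\qquad Q_H(u)=\inf\{x\ge0:N_H(x)\le u\},\qquad E(H)=\max\operatorname{supp}F_H.$$
We call $Q_H$, defined on $(0,\gamma\wedge1)$, the *scree curve*, and $E(H)$ the *edge*. At sample size $n$, these objects are computed with $\gamma_n$ in place of $\gamma$. If $H_D$ is the spectral distribution of $D$, we expect $\hat\lambda_i\approx Q_{H_D}(i/n)$ in the bulk.

Silverstein and Choi (1995) showed that $f_H$ is continuous on $(0,\infty)$ and analytic wherever it is positive. Our starting point is a simple consequence.

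**Lemma 1.** *Suppose $H(\{0\})=0$ and $\{f_H>0\}$ is an interval $J$. If $f_G=f_H$ on an open subinterval of $J$, then $G=H$.*

Indeed, analyticity and continuity give $f_G=f_H$ on $J$. This uses up the mass $\gamma\wedge1$, so $F_G=F_H$. Hence $\psi_G=\psi_H$ and $G=H$.

### 2.2 The algorithm

Matching the window approximately does not control the edge, because a few large population eigenvalues hardly affect the window. We therefore choose the fit of smallest operator norm.

> **Algorithm 1.** Model-free BEMA.
>
> *Input:* The eigenvalues, a window $\mathcal I$, and $\eta\in(0,1/2)$.
>
> *Step 1.* Consider the spectral distributions $G$ of positive diagonal $p\times p$ matrices such that
> $$\max_{i\in\mathcal I}|\hat\lambda_i-Q_G(i/n)|<n^{-\eta}.$$
> Let $\hat H$ be one whose largest atom is within $1/n$ of the infimum over this set. If the set is empty, put $\hat H=\delta_1$.
>
> *Step 2.* Output $\hat E=E(\hat H)$ and $\hat K=\#\{i:\hat\lambda_i>\hat E+1/L_n\}$.

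**Remark** *(Connection to earlier methods).* Ledoit and Wolf (2015) match quantiles over the whole spectrum, and BEMA matches them over a window within the gamma family. Minimizing a semicontinuous functional over all acceptable fits is an idea of Donoho (1988).

## 3 Theoretical properties

**Assumption 1.** $X_i=\Sigma^{1/2}Y_i$, where the entries of $Y_1,\dots,Y_n$ are i.i.d. from a fixed distribution with mean zero, variance one and all moments finite.

**Definition 1.** For $\tau>0$, let $\mathcal D(\tau)$ be the set of symmetric matrices $D$ with eigenvalues in $[\tau,1/\tau]$ such that
$$\Phi_{H_D}(x+\mathrm i\tau)\ge1\qquad\text{for all }x\in[\lambda_{\min}(D),\lambda_{\max}(D)].$$

This is a quantitative no-gap condition, and it requires no smoothness of $H_D$. For small $\tau$, it covers all matrices sufficiently close to $I$. With probability tending to one, it also covers diagonal matrices whose entries are i.i.d. from a density supported and bounded below on a compact interval of $(0,\infty)$. This includes the truncated gamma model used in the theory of Ke, Ma and Lin (2023).

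### 3.1 Spectra without a gap

Let $W_1$ denote the Wasserstein distance.

**Theorem 1** (Estimation error). *Suppose Assumption 1 holds, $D\in\mathcal D(\tau)$, $K\le n^{1-2\eta}$ and $L_n\to\infty$. Then $W_1(\hat H,H_D)\to0$ in probability, and for some $c=c(\gamma,\tau,\alpha,\eta)>0$,*
$$\mathbb P\bigl\{|\hat E-E(H_D)|>e^{-cL_n}\bigr\}\to0.$$
*Both statements are uniform in $D$ and in the spikes.*

Let $w_+(D)$ be the root of $\Phi_{H_D}=1$ to the right of the spectrum of $D$. For $D=\sigma^2I$, it is the phase transition point $\sigma^2(1+\sqrt{\gamma_n})$ of Baik, Ben Arous and Péché (2005).

**Theorem 2** (Consistency of $\hat K$). *Under the conditions of Theorem 1, $\mathbb P\{\hat K\le K\}\to1$. If also $\lambda_K(\Sigma)\ge w_+(D)+\delta$ for a constant $\delta>0$, then $\mathbb P\{\hat K=K\}\to1$.*

The corresponding result of Ke, Ma and Lin (2023, Theorem 4) assumes a truncated gamma model, a fixed $K$, and a window containing almost all eigenvalues. Theorem 2 needs none of these.

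### 3.2 A matching lower bound

**Theorem 3** (Lower bound). *Fix $\delta\in(0,1)$. There are $c,C>0$, depending only on $(\gamma,\alpha,\delta)$, such that the following holds for all large $n$. For every window $\mathcal I$ and every estimator $\tilde E$ that is a function of $(\hat\lambda_i)_{i\in\mathcal I}$,*
$$\sup_{\|D-I\|\le\delta}\mathbb P_D\bigl\{|\tilde E-E(H_D)|\ge e^{-CL_n}\bigr\}\ge c,$$
*where under $\mathbb P_D$ the $X_i$ are i.i.d. $N(0,D)$.*

**Corollary 1** (Critical window length). *Let $\tau$ be small, $K=0$, and the data Gaussian. The window admits an estimator of $E(H_D)$ that is uniformly consistent over $\mathcal D(\tau)$ if and only if $\log k/\log n\to1$. The same holds for estimating $H_D$ in $W_1$.*

When $k/n$ is a constant $\rho$, the minimax error is a power of $1/n$ with exponent of order $1/\log(e/\rho)$. For small $\rho$, this error exceeds the Tracy–Widom scale $n^{-2/3}$. So a working model is unnecessary for consistency, but a narrow window cannot calibrate a threshold on that scale without further assumptions.

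To prove Theorem 3, it is not enough to find two scree curves that nearly agree, since the *joint laws* of $k$ dependent eigenvalues must be compared. We construct priors on $D$ under which the sample eigenvalues form an exact log-gas. We then apply the change of variables of Shcherbina (2014); see also Bekerman, Figalli and Guionnet (2015).

### 3.3 Spectra with a gap

With a gap, analyticity recovers only the cluster that contains the window. Consider the standard spiked model with $\sigma^2=1$ and a proportion $\kappa\in(0,1)$ of spikes:
$$H=(1-\kappa)\delta_1+\kappa H',\qquad\operatorname{supp}H'\subset(1,\infty)\text{ compact}.\tag{2}$$
Assume that $\Phi_H<1$ at some point between $1$ and $\operatorname{supp}H'$, so that the noise cluster is separated from the spikes. Then $h:=\gamma\kappa<1$, and the noise cluster is the part of the scree curve over $(h,\gamma\wedge1)$. Below, $G$ ranges over *all* compactly supported distributions on $(0,\infty)$.

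**Theorem 4** (Identification across a gap).

*(a) If $\kappa\le1/2$ and $Q_G=Q_H$ on some open subinterval of $(h,\gamma\wedge1)$, then $G=H$.*

*(b) If $1/2<\kappa<1\wedge\gamma^{-1}$ and $\min\operatorname{supp}H'$ exceeds a constant depending on $(\gamma,\kappa)$, then some $G$ satisfies $Q_G=Q_H$ on all of $(h,\gamma\wedge1)$ and $E(G)<E(H)$.*

*(c) For every $0<h<\gamma\wedge1$, there is a family of distributions $G$ whose scree curves coincide on $(h,\gamma\wedge1)$ and whose edges are arbitrarily large.*

In (a), the competitor $G$ is not assumed to have the form (2). Part (c) shows that the no-gap condition cannot be removed from Lemma 1, even if the bottom 99% of the scree curve is known exactly.

## 4 Discussion

The extrapolation in BEMA does not rest on the gamma family. For spectra without a gap, sampling noise makes the scree curve analytic, and a window carries about $L_n$ of its Taylor coefficients.

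Several questions remain. The constants in the exponents of Theorems 1 and 3 do not match, and $\gamma=1$ is not covered. Theorem 3 concerns the window alone, and does not restrict methods that also use eigenvalues near the edge. Step 1 of Algorithm 1 is a nonconvex problem, and we make no claim about its running time or finite-sample performance.

## Appendix A. Preliminaries

Constants $c,C>0$ may change from line to line. We write $S_\mu(z)=\int(t-z)^{-1}d\mu(t)$.

**(F1) Geometry** (Silverstein and Choi, 1995; Biane, 1997). We have
$$\psi_H(w)=w+\gamma\int t\,dH+\int\frac{\gamma t^2\,dH}{w-t},\qquad\Im\psi_H(w)=(1-\Phi_H(w))\Im w.$$
The set $\{w\in\mathbb C^+:\Phi_H(w)>1\}$ is the region under the graph of a continuous, compactly supported function $v\ge0$. The map $w_H$ sends $\mathbb C^+$ conformally onto the region above the graph, and extends to a homeomorphism of $\mathbb R$ onto the graph. Moreover, $\pi f_H(x)=\Im w_H(x)/|w_H(x)|^2$.

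Each component $J$ of $\{f_H>0\}$ thus corresponds to a component of the region under the graph, called the *lobe* of $J$. Its upper boundary is $w_H(J)$, and $\psi_H$ maps it into $\mathbb C^-$. Finally, $F_H$ is weakly continuous in $(\gamma,H)$.

**(F2) Two-constants theorem** (Ransford, 1995). Let $\mathcal K$ be a compact subset of a bounded domain $\mathcal N$. Suppose $g$ is analytic with $|g|\le1$ on $\mathcal N$, and $|g|\le\epsilon<1$ on a segment in $\mathcal K$ of length $\ell\le1$. Then
$$|g|\le\epsilon^{c/\log(e/\ell)}\quad\text{on }\mathcal K,\qquad c=c(\mathcal N,\mathcal K).$$
The exponent arises because the Green potential of the arcsine law on the segment is at most $C\log(e/\ell)$ everywhere and at least $c$ on $\mathcal K$. See Demanet and Townsend (2019) for related extrapolation bounds.

**Lemma A.1.** *We always have $f_G(x)\le(1+\sqrt\gamma)/(\pi x)$. Suppose $\operatorname{supp}G\subset[0,B]$, $\gamma\le B$, $x\ge1/B$ and $f_G(x)\ge1/B$. Then $N_G$ extends analytically to a disc about $x$, with radius and bound depending only on $B$.*

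*Proof.* Let $f_G(x)>0$ and $w=w_G(x)$, so that $\Phi_G(w)=1$. By Cauchy–Schwarz, $x=|\psi_G(w)|\le(1+\sqrt\gamma)|w|$. This gives the first claim. Under the further hypotheses it also gives $y:=\Im w=\pi f_G(x)|w|^2\ge c$. By Cauchy–Schwarz again,
$$\Re\psi_G'(w)=2y^2\gamma\int\frac{t^2\,dG}{|w-t|^4}\ge\frac{2y^2}{\gamma\int t^2dG}.\tag{3}$$
Also, $\psi_G''$ is bounded within distance $c/2$ of $w$. Hence $\psi_G$ has an analytic inverse on a disc of fixed radius about $x$, with imaginary part at least $c/2$. It continues $w_G$, and $(m_G(z)-\overline{m_G(\bar z)})/(2\pi\mathrm i)$ continues $f_G$. ∎

**Lemma A.2.** *Let $H$ be supported in $[t_-,t_+]\subset(0,\infty)$, with $\Phi_H>1$ on that interval. Then $\{f_H>0\}$ is an interval $(a,E(H))$.*

*Suppose $G_n\to H$ weakly and $\limsup\max\operatorname{supp}G_n\le t_+$. Then $E(G_n)\to E(H)$. For each $x_*\in(a,E(H))$ and large $n$, the restriction of $f_{G_n}^2$ to $[x_*,E(G_n)]$ has an analytic extension $A_{G_n}$ to a fixed complex neighborhood of $[x_*,E(H)]$. These extensions converge uniformly to the extension $A_H$ of $f_H^2$, which has a simple zero at $E(H)$.*

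*Proof.* Since $\Phi_H$ is monotone on each side of $[t_-,t_+]$, there is one lobe. Its right endpoint $w_+$ exceeds $t_+$, and $\psi_H'(w_+)=0<\psi_H''(w_+)$. We have $\psi_{G_n}\to\psi_H$ locally uniformly off $[0,t_+]$. Near interior points, the claim follows from (3) and the inverse function theorem.

For $z$ near $E(H)=\psi_H(w_+)$, Rouché's theorem shows that $\psi_{G_n}(w)=z$ has exactly two roots $w',w''$ near $w_+$. They merge at $z=E(G_n)$ and are complex conjugates to its left. The symmetric expression $-(1/w'-1/w'')^2/(4\pi^2)$ is the required extension. The zero of its limit is simple because $\psi_H''(w_+)\neq0$. ∎

Every sequence in $\mathcal D(\tau)$ has a subsequence along which $H_D\to H$ and the extreme eigenvalues converge to some $t_\pm$. The limit satisfies the hypotheses of Lemma A.2. We use such subsequences without further comment.

**(F3) Rigidity** (Knowles and Yin, 2017, Theorem 3.12). Let $\hat\lambda_i^*$ be the sample eigenvalues when $\Sigma=D$. For each $\epsilon>0$, with probability $1-o(1)$ uniformly over $\mathcal D(\tau)$,
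$$|\hat\lambda_1^*-E(H_D)|\le n^{-2/3+\epsilon},\qquad\max_{\alpha\tilde p/2\le i\le(1-\alpha)\tilde p}|\hat\lambda_i^*-Q_{H_D}(i/n)|\le n^{-1+\epsilon}.$$
Their regularity conditions (Definition 2.7) hold for the following reasons. Definition 1 gives $\Phi_{H_D}>1$ within a fixed distance of $[\lambda_{\min}(D),\lambda_{\max}(D)]$, so both critical points stay away from the spectrum of $D$. The lower edge is at least $\tau(1-\sqrt{\gamma_n})^2$. Lemma A.1 bounds the density above, which separates the two edges, and Lemma A.2 bounds it below in the interior.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The Gram matrices built from $\Sigma$ and from $D$, with the same $Y_i$, differ by a positive semidefinite matrix of rank at most $K$. Hence
$$\hat\lambda_i^*\le\hat\lambda_i\le\hat\lambda_{i-K}^*.\tag{4}$$
By (F3), with probability $1-o(1)$ we have $|\hat\lambda_i-Q_{H_D}(i/n)|\le CK/n+n^{-1+\epsilon}<n^{-\eta}$ on $\mathcal I$. Then $H_D$ is feasible in Step 1, so $G=\hat H$ satisfies
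$$\max_{i\in\mathcal I}|Q_G(i/n)-Q_{H_D}(i/n)|\le2n^{-\eta},\qquad\max\operatorname{supp}G\le\lambda_{\max}(D)+1/n.\tag{5}$$

The rest is deterministic. Take any sequences $G_n$ and $H_n=H_D$ satisfying (5), with $L_n\to\infty$. We show that, along a subsequence, they have the same limit and $|E(G_n)-E(H_n)|\le e^{-cL_n}$ for some $c>0$. This suffices, because failure of the theorem would give a sequence with $W_1(G_n,H_n)$ bounded below or with $|E(G_n)-E(H_n)|\ge e^{-o(L_n)}$. We may assume $H_n\to H$.

Let $I_n$ be the interval spanned by the points $Q_{H_n}(i/n)$, $i\in\mathcal I$. It lies in a fixed compact subset of $\{f_H>0\}$ and has length of order $k/n$. By (5) and the density bound in Lemma A.1, $|N_{G_n}-N_{H_n}|\le Cn^{-\eta}$ at these points. By monotonicity, the same holds throughout $I_n$.

Since $k/n=n^{-o(1)}$, the average of $f_{G_n}$ over $I_n$ is bounded below. Choose $x_n\in I_n$ with $f_{G_n}(x_n)\ge c$, and assume $x_n\to x_\infty$. By Lemma A.1, $N_{G_n}$ and $N_{H_n}$ are analytic and uniformly bounded on a fixed disc about $x_\infty$. Applying (F2) to a piece of $I_n$ of length $ck/n$ gives
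$$|N_{G_n}-N_{H_n}|\le Ce^{-cL_n}\tag{6}$$
on a smaller fixed disc. Every limit point $G$ of $G_n$ therefore has $f_G=f_H$ near $x_\infty$. By Lemma 1, $G_n\to H$.

By the second part of (5), Lemma A.2 now applies to both sequences. Cauchy's estimate and (6) give $|A_{G_n}-A_{H_n}|\le Ce^{-cL_n}$ on a fixed segment about $x_\infty$. By (F2), this bound holds near $E(H)$ with a smaller $c$. There $|A_{H_n}'|$ is bounded below, and $A_{G_n}(E(G_n))=A_{H_n}(E(H_n))=0$. Hence $|E(G_n)-E(H_n)|\le Ce^{-cL_n}$. The factor $C$ can be absorbed because $L_n\to\infty$. ∎

### B.2 Proof of Theorem 2

Since $L_n\le\log n$, Theorem 1, (4) and (F3) give
$$\hat\lambda_{K+1}\le E(H_D)+n^{-1/2}<\hat E+1/L_n$$
with probability $1-o(1)$. This proves the first claim.

For the second, assume $H_D\to H$ and $w_+(D)\to w_+$. Lower the top $K$ eigenvalues of $\Sigma$ to $w_+(D)+\delta$. This can only decrease the sample eigenvalues. The other population eigenvalues are at most $\lambda_{\max}(D)$, and the spectral distribution still tends to $H$. The associated functions $\psi$ converge to $\psi_H$ locally uniformly near $(w_+,w_++\delta)$, where $\psi_H'>0$. So a neighborhood of
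$$[\psi_H(w_++\delta/3),\ \psi_H(w_++\delta/2)]$$
lies outside the support of the associated law $F$ for all large $n$.

The exact separation theorem (Bai and Silverstein, 1999) states that, with probability tending to one, the number of sample eigenvalues above such an interval equals the number of population eigenvalues above its preimage. That number is $K$. As $\psi_H(w_++\delta/2)>E(H)$ and the threshold tends to $E(H)$, the claim follows. ∎

### B.3 Proof of Theorem 3 and Corollary 1

We may shrink $\delta$ so that $\{\|D-I\|\le\delta\}\subset\mathcal D(\tau)$ for some $\tau$. In this proof, write
$$\gamma=\gamma_n,\quad d=|1-\gamma|,\quad a=(1-\sqrt\gamma)^2,\quad b_*=(1+\sqrt\gamma)^2,\quad R_b(x)=\sqrt{(x-a)(b-x)}.$$
Let $\mathbb P_*$ be the eigenvalue law for $D=I$, and let $f_*(x)=R_{b_*}(x)/(2\pi x)$.

**Step 1: A family of densities.** Let $s_0$ be a large constant. For $|b-b_*|\le\sqrt\gamma$ and a positive measure $\nu$ on $[s_0,2s_0]$ of mass $|\nu|\le2/s_0$, put
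$$f(x)=\frac{R_b(x)}{2\pi}\left[\frac{d}{x\sqrt{ab}}-\int\frac{d\nu(s)}{x+s}\right],\qquad a<x<b.\tag{7}$$
Call $(b,\nu)$ *admissible* if $\int f=\gamma\wedge1$. The first term has integral $\frac d2\bigl(\frac{a+b}{2\sqrt{ab}}-1\bigr)$, which has positive derivative in $b$ and equals $\gamma\wedge1$ at $b_*$. The second term is $O(s_0^{-2})$. So every $\nu$ has an admissible $b$. For every admissible pair, $b=b_*+O(s_0^{-2})$ and $f>0$ on $(a,b)$.

For $s\ge0$ and $x\in(a,b)$, partial fractions give
$$\frac1\pi\,\mathrm{p.v.}\!\int_a^b\frac{R_b(y)\,dy}{(y+s)(x-y)}=1-\frac{\sqrt{(s+a)(s+b)}}{x+s}.$$
Hence, on $(a,b)$,
$$2\,\mathrm{p.v.}\!\int\frac{f(y)\,dy}{x-y}=V'(x),\qquad V(x)=c_0x-d\log x+\int\log(x+s)\,d\varpi(s).\tag{8}$$
Here $c_0=d/\sqrt{ab}-|\nu|=1+O(1/s_0)$, and $d\varpi=\sqrt{(s+a)(s+b)}\,d\nu$ has mass at most $5$. For $f_*$, the same identity holds with $V_*(x)=x-d\log x$.

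**Step 2: A prior for each admissible pair.** Choose $s_1,\dots,s_{n'}\in[s_0,2s_0]$, with $n'\le5n$, so that the distribution functions of $\sum_l\delta_{s_l}$ and $n\varpi$ differ by at most one. For $g_l\in\mathbb R^p$, define $D$ by
$$D^{-1}=c_0I+\frac1n\sum_{l=1}^{n'}\frac{g_lg_l^\top}{s_l}.$$
Give $(g,X)$ the joint density proportional to
$$\exp\Bigl\{-\frac12\sum_l\|g_l\|^2-\frac n2\operatorname{tr}(D^{-1}S)\Bigr\}.$$
Given $g$, the $X_i$ are i.i.d. $N(0,D)$, so this defines a prior on $D$.

Given $X$, the $g_l$ are independent $N(0,(I+S/s_l)^{-1})$. These covariances are at most $I$. Anderson's inequality and the usual bound on the norm of a Gaussian matrix then give
$$\|D-I\|\le C/s_0\le\delta\quad\text{with probability }1-o(1).\tag{9}$$

Integrating out $g$ shows that $X$ has density proportional to $e^{-nc_0\operatorname{tr}S/2}\prod_l\det(I+S/s_l)^{-1/2}$. The nonzero eigenvalues therefore have density proportional to
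$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\exp\Bigl\{-\frac n2V(\lambda_i)+e(\lambda_i)\Bigr\}.\tag{10}$$
The function $e$ collects $-\frac12\log x$ and the rounding error. It is analytic and uniformly bounded on a complex neighborhood of $[a,b_*]$.

**Step 3: Comparison with white noise.** Let $T:[a,b_*]\to[a,b]$ be the increasing map that carries $f_*$ to $f$. Then $T$ extends analytically to a fixed convex neighborhood $\mathcal N$ of $[a,b_*]$, and tends uniformly to the identity there as $s_0\to\infty$.

To see this, put $N(x)=\int_x^bf$ and define $N_*$ likewise, so that $N\circ T=N_*$. At interior points, apply the inverse function theorem. Near the right endpoint, $N^{2/3}$ is analytic with a simple zero and converges to $N_*^{2/3}$, so the same argument applies. The left endpoint is symmetric.

Fix a closed interval $\mathcal J\subset\mathcal N$ containing $[a,b_*]$ in its interior. Let $\mathcal E$ be the event that all $y_i=T^{-1}(\hat\lambda_i)$ are defined and lie in $\mathcal J$. By (9) and convergence of the extreme Wishart eigenvalues, $\mathcal E$ has probability $1-o(1)$ when $s_0$ is large. Put
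$$\Xi(y,y')=\log\frac{T(y)-T(y')}{y-y'},\qquad\Delta=\sum_i\delta_{y_i}-nf_*(y)\,dy.$$
By (10), on $\mathcal E$ the log-density of $y$ relative to $\mathbb P_*$ is
$$\text{const}+\frac12\sum_{i,j}\Xi(y_i,y_j)-\frac n2\sum_i\bigl[V(T(y_i))-V_*(y_i)\bigr]+\sum_i\tilde e(y_i),$$
where $\tilde e$ is analytic and uniformly bounded.

By (8), the function $2\int\Xi(y,y')f_*(y')dy'-V(T(y))+V_*(y)$ is constant on $[a,b_*]$. By analyticity, it is constant on $\mathcal J$. Since $\Delta$ has total mass zero, the log-density reduces to a constant plus
$$\Psi=\frac12\iint\Xi\,d\Delta\,d\Delta+\int\tilde e\,d\Delta.$$

Let $\Gamma\subset\mathcal N$ be a fixed contour around $\mathcal J$. For any $\epsilon_0>0$, taking $s_0$ large makes $\Xi$ so small that Cauchy's formula gives
$$|\Psi|\le C+\epsilon_0\oint_\Gamma|S_\Delta(z)|^2\,|dz|\quad\text{on }\mathcal E.$$
Under $\mathbb P_*$, the variables $S_\Delta(z)$ are tight, uniformly in $z\in\Gamma$ (Bai and Silverstein, 2004, Lemma 1.1). On $\mathcal E$ they agree with linear statistics of smooth compactly supported functions, which are $O(1)$-Lipschitz in the Gaussian entries. Gaussian concentration gives $\mathbb E_*[e^{c|S_\Delta(z)|^2}1_{\mathcal E}]\le C$.

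We now fix $s_0$ so large that Jensen's inequality yields $\mathbb E_*[e^{2|\Psi|}1_{\mathcal E}]\le C$. In particular, $\Psi$ is tight and $\mathbb E_*[e^\Psi1_{\mathcal E}]$ is bounded above and below. Let $\pi_0,\pi_1$ be the $\mathbb P_*$-densities of $y$, conditional on $\mathcal E$, for any two admissible pairs. It follows that
$$\mathbb E_*\pi_j^2\le C,\qquad\mathbb E_*\min(\pi_0,\pi_1)\ge c.\tag{11}$$

By the first bound, events of vanishing $\mathbb P_*$-probability have vanishing probability under $\pi_j$. So $\hat\lambda_1=T(y_1)=b+O(n^{-1/2})$ with probability $1-o(1)$. Applying (F3) conditionally on $D$ gives
$$E(H_D)=b+O(n^{-1/2})\quad\text{with prior probability }1-o(1).\tag{12}$$

**Step 4: Two densities with high contact.** Let $\nu_0$ be $s_0^{-2}$ times Lebesgue measure on $[s_0,2s_0]$. Let $(b_0,\nu_0)$ be admissible, with associated $f_0,N_0,T_0$. Pick $i_0\in\mathcal I$, define $y_0$ by $N_*(y_0)=i_0/n$, and put $x_0=T_0(y_0)$. This point stays away from $a$ and $b_0$.

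We claim that there is a constant $C_0$ such that, for every integer $r\ge1$, some admissible pair $(b_1,\nu_1)$ satisfies
$$b_1=b_0+C_0^{-r},\qquad N_1(x)-N_0(x)=O(|x-x_0|^{r+1})\text{ as }x\to x_0.\tag{13}$$

Substitute $u=1/(x_0+s)$, which ranges over an interval $[u_-,u_+]$. Then $\int(x+s)^{-1}d\nu_0=\mathcal C\varphi(x)$, where $\varphi\ge c$ and
$$\mathcal C\chi(x)=\int_{u_-}^{u_+}\frac{\chi(u)\,du}{1+(x-x_0)u}.$$
Let $\epsilon=b_1-b_0$, and let $f^\sharp$ be (7) with parameters $(b_1,\nu_0)$. Then $f^\sharp-f_0=O(\epsilon)$, both in $L^1$ and on a fixed disc about $x_0$. We seek
$$f_1=f^\sharp-\frac{R_{b_1}}{2\pi}\,\mathcal C\chi.$$

The $j$th Taylor coefficient of $\mathcal C\chi$ at $x_0$ is $(-1)^j\int u^j\chi$. Requiring $f_1-f_0=O(|x-x_0|^r)$ therefore prescribes the moments of $\chi$ of orders $j<r$. By Cauchy's estimate, the prescribed values are at most $\epsilon C^r$ in absolute value. The orthonormal Legendre polynomials $P_j$ on $[u_-,u_+]$ have coefficients bounded by $C^{j+1}$. So these moments are attained by a polynomial of degree less than $r$ with supremum at most $\epsilon C^r$.

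Adding multiples of $P_r$ and $P_{r+1}$ preserves these moments. We choose the multiples so that $f_1-f_0$ has integral zero on each side of $x_0$. Rodrigues' formula and $j$ integrations by parts give
$$\mathcal CP_j(x)=\beta_j(x_0-x)^j\int_{u_-}^{u_+}\frac{[(u-u_-)(u_+-u)]^j}{[1+(x-x_0)u]^{j+1}}\,du,\qquad C^{-j-1}\le\beta_j\le C^{j+1}.$$
For $j\in\{r,r+1\}$, the integral of $R_{b_1}\mathcal CP_j$ is thus positive on the left of $x_0$ and has sign $(-1)^j$ on the right. All four absolute values lie in $[C^{-r},C^r]$. By the sign pattern, the $2\times2$ system has determinant at least $C^{-2r}$ in absolute value.

The resulting $\chi$ has supremum at most $\epsilon C^r$, with a larger $C$. If $\epsilon=C_0^{-r}$ and $C_0$ is large, then $|\chi|\le\varphi$. Thus $\varphi+\chi$ corresponds to a measure with $0\le\nu_1\le2\nu_0$. The two integral conditions give admissibility and $N_1(x_0)=N_0(x_0)$. This proves (13).

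**Step 5: The testing argument.** We may assume $k\ge\sqrt n$, because enlarging a shorter window changes $L_n$ by a bounded factor. Suppose first that $k\le\rho_0n$, where $\rho_0$ is a small constant, and take $r=\lceil10L_n\rceil$.

By (F3), under $\mathbb P_*$ all $y_i$ with $i\in\mathcal I$ lie within $\ell=Ck/n$ of $y_0$, with probability $1-o(1)$. By (13), the bounded analytic function $T_1-T_0$ vanishes to order $r+1$ at $y_0$. For small $\rho_0$, Schwarz's lemma gives
$$|T_1-T_0|+|T_1'-T_0'|\le C(C\ell)^r\le C\bigl(k/(en)\bigr)^{r/2}\le Cn^{-5}\qquad\text{for }|y-y_0|\le2\ell.$$
Using a smooth cutoff, modify $T_1$ on this interval to a map $\tilde T_1$ that equals $T_0$ for $|y-y_0|\le\ell$ and satisfies $\|\tilde T_1-T_1\|_{C^1}\le Cn^{-4}$. Using $\tilde T_1$ in Step 3 changes the log-density by $O(n^2\cdot n^{-4})$, so (11) remains true.

Under both priors, the observed window now equals $(T_0(y_i))_{i\in\mathcal I}$ with probability $1-o(1)$. By (11), its two laws are at total variation distance at most $1-c$. Every estimator therefore errs by at least $(b_1-b_0)/2$ from $b_j$, with probability at least $c/2$, under one of the priors $j\in\{0,1\}$.

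We have $b_1-b_0\ge e^{-CL_n}$, with $C$ independent of $\rho_0$. For small $\rho_0$, this is at least $n^{-1/4}$. The theorem now follows from (9) and (12).

If $k>\rho_0n$, then $L_n\ge c\log n$. The data laws for $D=I$ and $D=(1+1/n)I$ have bounded Kullback–Leibler divergence, and their edges differ by at least $1/n$. The two-point bound completes the proof. ∎

*Proof of Corollary 1.* We have $L_n\to\infty$ exactly when $\log k/\log n\to1$, so Theorem 1 gives sufficiency. Otherwise, $L_n$ is bounded along a subsequence, and Theorem 3 rules out consistent estimation of the edge. For small $\delta$ and $\|D-I\|\le\delta$, the edge equals $\min_{w\ge1+\sqrt\gamma/2}\psi_{H_D}(w)$, which is Lipschitz in $H_D$ for $W_1$. So $H_D$ cannot be estimated consistently either. ∎

### B.4 Proof of Theorem 4

**The second branch.** Let $q=\gamma(1-\kappa)$, and let $J=(a_1,b_1)$ be the noise cluster. Its lobe, the base $(w_-,w_+)$ of the lobe, and the reflected lobe together form a Jordan domain. On this domain, $\psi_H$ has a single pole, at $1$ with residue $q$, and its boundary values lie in $\bar J$. By the argument principle, each $z\notin\bar J$ has exactly one preimage $w_2(z)$ there.

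Put $m_2=-1/w_2$. Then $m_2(x-\mathrm i0)=m_H(x+\mathrm i0)$ on $J$, so $m_2$ and $m_H$ have opposite jumps. Since $\Phi_H(0)=\gamma$, the domain contains $0$ exactly when $\gamma>1$. In that case $m_2\sim(\gamma-1)/z$ at $0$, because $\psi_H'(0)=1-\gamma$. Liouville's theorem gives
$$m_2=-1-S_\varrho,\qquad\varrho=f_H1_J\,dx+(\gamma-1)_+\delta_0.\tag{14}$$
Expanding at infinity shows that $\varrho$ has mass $q$. Thus $F_H=F_1+F_2$, where $F_1$ lives on $[0,b_1]$ with mass $1-h$, and $F_2$ lives to the right with mass $h$.

Let $\tilde F_2$ be any compactly supported measure of mass $h$ on $[b_1,\infty)$. The Stieltjes transform of $F_1+\tilde F_2$ continues from $\mathbb C^+$ through $J$ into $\mathbb C^-$ as
$$M=m_2+S_{\tilde F_2}-S_{F_2},\qquad\Im M(z)=|\Im z|\int\frac{d(\varrho+F_2-\tilde F_2)(t)}{|t-z|^2}.\tag{15}$$
Let $U$ be the component of $\{z\in\mathbb C^-:\Im M(z)>0\}$ adjacent to $J$.

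**Proof of (a).** By analyticity, $N_G=N_H$ on $J$. So $F_G=F_1+\tilde F_2$ as above, and $J$ is the lowest cluster of $F_G$. Let $\mathcal B$ be its lobe for $G$. We claim that
$$\Im\bigl[-1/w+S_\varrho(\psi_G(w))\bigr]\le0,\qquad w\in\mathcal B.\tag{16}$$
The left side is harmonic. On the upper boundary it tends to $\pi f_G-\pi f_H=0$. At real boundary points $w\ne0$, the first term has imaginary part tending to zero, and the second has negative imaginary part. The point $0$ is on the boundary only if $\gamma>1$, and then the two poles cancel, leaving a real limit. The maximum principle proves (16).

By analytic continuation, $\psi_G(-1/M(z))=z$ on $U$. By (F1) and connectedness, $-1/M$ maps $U$ into $\mathcal B$. Combining (14)–(16) gives
$$\Im(S_{\tilde F_2}-S_{F_2})\le0\quad\text{on }U.\tag{17}$$

Next we show that $U$ contains all large $z\in\mathbb C^-$. The signed measure in (15) has mass $q>0$, so $\Im M>0$ for all such $z$. Let $t_0=\min\operatorname{supp}\varrho$. In the quadrant $\{z\in\mathbb C^-:\Re z<(t_0+b_1)/2\}$, every point of $[t_0,b_1)$ is closer to $z$ than every point of $[b_1,\infty)$. Since $\kappa\le1/2$ means $q\ge h$, we have $\Im M>0$ on the quadrant. It remains to connect the quadrant to $J$.

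If $\gamma<1$, then $t_0=a_1$ and the quadrant touches $J$. If $\gamma>1$, then $t_0=0$. In this case $\psi_G$ has a nondegenerate maximum $a_1$ at the left endpoint $\tilde w_-<0$ of $\mathcal B$, and decreases to $0$ on $(\tilde w_-,0]$ with negative derivative. Its inverse along this segment is the continuation $-1/M$, and maps nearby points of $\mathbb C^-$ into $\mathbb C^+$. Thus $U$ contains all points of $\mathbb C^-$ near $[0,a_1]$, and so meets the quadrant.

Finally, $S_{\tilde F_2}-S_{F_2}$ is analytic at infinity and is $O(z^{-2})$ there. If it were nonzero, its leading term would be a real multiple of $z^{-j}$ with $j\ge2$. Its imaginary part would then take both signs on large semicircles, contradicting (17). Hence $F_G=F_H$ and $G=H$.

**Proof of (b) and (c).** We keep $F_1$, replace $F_2$, and show that the result has the form $F_G$. Continuing a Stieltjes transform until it covers a half-plane is a device from the study of free infinite divisibility (Belinschi et al., 2011). Here it is applied across two cuts.

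Let $\Lambda=\min\operatorname{supp}H'$. For (c), set $\kappa=h/\gamma$ and use the limiting case $\Lambda=\infty$. That is, $\psi_H(w)=(1-h)w+qw/(w-1)$, $F_2=0$, and $F_1$ is $(1-h)$ times a scaled Marchenko–Pastur law with ratio $q/(1-h)$. Formulas (14) and (15) hold with the same proof.

For large $\Lambda$, we have $\Phi_H\le(1+h)/2$ on a fixed circle $|w|=C_1$ and on $[C_1,c\Lambda]$. Hence $|m_2|\ge1/C_1$ and $b_1\le C$, while the support of $F_2$ moves to infinity with $\Lambda$.

*The new cluster.* Let $a$ be large, and put $r(t)=\sqrt{(a-t)(b-t)}$ for $t\le a$. Choose $b>a$ and then $t_*$ by
$$\int\frac{(a+b)/2-t}{r(t)}\,dF_1(t)=1+h,\qquad\frac1{t_*}=\int\frac{dF_1(t)}{r(t)}.$$
The first integrand equals $1$ when $b=a$ and is at least $\frac12\sqrt{b/a}$. So a solution exists, and $b\le Ca$. With $R(z)=\sqrt{(z-a)(z-b)}\sim z$, define
$$m_\pm(z)=-\frac12\int\frac{r(t)+z-t\mp R(z)}{(z-t)\,r(t)}\,dF_1(t).\tag{18}$$
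Since $R(t)=-r(t)$ for $t<a$, the function $m_+-S_{F_1}$ is analytic off $[a,b]$. It is asymptotic to $-h/z$ at infinity. Its boundary values on $(a,b)$ from above are $O(1/a)$ and have positive imaginary part. Therefore, for a measure $\tilde F_2$ of mass $h$ with support $[a,b]$,
$$m_+=S_{F_1+\tilde F_2},\qquad m_-=-1/t_*-S_{\tilde F_2},\qquad|S_{\tilde F_2}|\le C/a.$$
The function $m_-$ continues $m_+$ through $(a,b)$, and has positive imaginary part on $\mathbb C^-$.

*Boundary values.* By (18), $m_-<0$ on $(\mathbb R\cup\{\infty\})\setminus(a,b)$. Indeed, $r$ is decreasing on $(-\infty,a]$, and $0\le R(x)<x-t$ for $x\ge b$. Likewise, $m_+<0$ on $[b_1,a]\cup[b,\infty)$. To the left of $\operatorname{supp}F_1$, we have $m_+>0$. If $\gamma<1$, then on $(0,a_1]$ we have $m_+\le m_H(a_1)+C/a<0$, because $m_H(a_1)=-1/w_-<-1$.

By (15), $U$ contains $\{z\in\mathbb C^-:|z|\le ca\}$. In case (b), we have $q<h$. We can therefore choose $R_0>b$ large, and then $\Lambda$ large, so that $\Im M<0$ on the semicircle $|z|=R_0$, the support of $F_2$ lies beyond $R_0$, and $|S_{F_2}|\le1/a$ on $|z|\le R_0$. Then $U$ lies inside that semicircle.

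In both cases, $|M-m_2|\le C/a$ on $\bar U$. For large $a$, it follows that $M$ does not vanish on $\bar U$, and that $M=-1+O(1/a)$ at points of $\bar U$ with $|z|\ge ca$.

*Gluing.* Form a Riemann surface by attaching to $\mathbb C^+$ the domain $U$ along $J$, and a separate copy of $\mathbb C^-$ along $(a,b)$. The functions $m_+$, $M$ and $m_-$ define a holomorphic map $\mathbf m$ from this surface to $\mathbb C^+$.

At every remaining boundary point of the three pieces, $\mathbf m$ has a limit in $\mathbb R\cup\{\infty\}$. Thus $\mathbf m$ is proper and has a finite degree. By the preceding paragraphs, the limit is zero only at the point at infinity of $\mathbb C^+$. Near that point, $m_+\sim-1/z$ is injective. So the degree is one, and $\mathbf m$ is a conformal bijection.

Let $\tilde\psi(w)$ be the $z$-coordinate of $\mathbf m^{-1}(-1/w)$, for $w\in\mathbb C^+$. Then $\Im\tilde\psi(w)\le\Im w$. On the piece $\mathbb C^+$, this is the inequality $\Im(-1/m_+(z))\ge\Im z$, valid for the Stieltjes transform of any probability measure. On the other pieces, it holds because $\Im z\le0$.

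As $w$ approaches a real point outside $[1/2,2]\cup\{t_*\}$, the boundary values above show that all limit points of $\tilde\psi(w)$ are real and finite. Also, $\tilde\psi(w)-w$ is bounded at infinity. The Nevanlinna representation gives
$$\tilde\psi(w)=w+c'+\int\frac{d\omega(t)}{w-t},$$
where $\omega$ is a finite positive measure on $[1/2,2]\cup\{t_*\}$.

Finally, $\mathbf m\sim(\gamma-1)/z$ as $z\to0$, in $\mathbb C^+$ if $\gamma<1$ and in $U$ if $\gamma>1$. Hence $\tilde\psi(0)=0$ and $\tilde\psi'(0)=1-\gamma$. These identities say that $dG=d\omega/(\gamma t^2)$ is a probability measure and that $\tilde\psi=\psi_G$. Consequently, $F_G=F_1+\tilde F_2$ and $E(G)=b$.

On $(h,\gamma\wedge1)$, the curve $Q_G$ depends only on $F_1$. In case (b), $b<R_0<E(H)$. In case (c), $a$ can be arbitrarily large while $F_1$ stays fixed. ∎
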